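# Solvability sets of the split general system of generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split general system of generalized equilibrium problems contains four parameters $r_1,r_2,s_1,s_2$. We ask for which values it has a solution. We take bounded constraint sets and the usual parameter ranges, so that each of its two systems is solvable on its own. For fixed $(s_1,s_2)$, the good values of $(r_1,r_2)$ can form any compact set. For fixed $(r_1,r_2)$, the good values of $(1/s_1,1/s_2)$ always form a *necklace*, that is, a descending chain of convex sets, and every compact necklace occurs. More generally, we characterize the compact four-parameter solvability sets whose sections are linked by overlaps. For $r_1=r_2$ and $s_1=s_2$ we characterize all compact solvability sets, both for monotone bifunctions and for those given by convex potentials. The two answers are different.

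*2020 Mathematics Subject Classification.* 47H05, 47J20, 90C31, 90C33

*Keywords.* split equilibrium problem, system of variational inequalities, monotone bifunction, gap vector, dependence on parameters

## 1. Introduction

Equilibrium problems go back to Fan [1] and to Blum and Oettli [2]. In 1999, Verma [3] studied a coupled pair of variational inequalities. His system was extended to two operators by Ceng, Wang and Yao [4] in 2008, and to bifunctions by Ceng and Yao [5] in 2010. In 2018, Siriyan and Kangtunyakarn [6] joined two systems of variational inequalities by a linear operator. In 2024, Gupta, Jolaoso, Nandal and Chugh [7] posed the following common generalization.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $B:H_1\to H_2$ be bounded and linear. Given bifunctions $F_i$ on $C$ and $G_i$ on $Q$, and mappings $f_i,h_i$, find $(x,y)\in C\times C$ such that, for all $z\in C$,

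$$\begin{cases}F_1(x,z)+\langle f_1y,z-x\rangle+\frac1{r_1}\langle x-y,z-x\rangle\ge0,\\ F_2(y,z)+\langle f_2x,z-y\rangle+\frac1{r_2}\langle y-x,z-y\rangle\ge0,\end{cases}\tag{1}$$

and such that $(u,v)=(Bx,By)$ lies in $Q\times Q$ and satisfies, for all $z\in Q$,

$$\begin{cases}G_1(u,z)+\langle h_1v,z-u\rangle+\frac1{s_1}\langle u-v,z-u\rangle\ge0,\\ G_2(v,z)+\langle h_2u,z-v\rangle+\frac1{s_2}\langle v-u,z-v\rangle\ge0.\end{cases}\tag{2}$$

The numbers $r_i,s_i$ serve as step sizes in the algorithms of [7], but they are also part of the problem. Changing them can destroy every solution, even while the operator iterated in [7] keeps its fixed point (Example 4.1). We therefore ask:

*What can the set of parameters for which (1)–(2) has a solution look like?*

The closest earlier result we know is due to Komisarski and Paszkiewicz [8]. In 2014 they considered compositions of three or more relaxed projections. They proved that the relaxation parameters admitting a fixed point can form any $F_\sigma$ subset of $[0,1]$ containing $0$, and no other set. That phenomenon requires unbounded sets, and its only restriction, apart from containing $0$, is topological.

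Here $C$ and $Q$ are bounded, so solvability can fail only through the coupling by $B$. The answer turns out to obey a geometric law, in which the two pairs of parameters play very different roles. Under the assumptions of Section 2 we prove the following.

1. For fixed $(s_1,s_2)$, the good values of $(r_1,r_2)$ can form any compact subset of $(0,\infty)^2$.
2. For fixed $(r_1,r_2)$, the good values of $(1/s_1,1/s_2)$ form a necklace, and every compact necklace in $(0,\infty)^2$ occurs.
3. In all four parameters, a compact *linked* set occurs if and only if it is *beaded* (Definition 2.5).
4. If $r_1=r_2=r$ and $s_1=s_2=s$, a compact set of pairs $(r,s)$ occurs if and only if its section at each $r$ is an interval.
5. If in addition $G_1,G_2$ come from convex potentials, a compact set occurs if and only if it has the form $\{(r,s):r\in E,\ a(r)=b(s)\}$. Here $E$ is compact, $a$ and $b$ are Lipschitz, and $b$ is nondecreasing.

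The restriction in item 5 applies in particular to the problem of [6]. Thus solvability sets distinguish the problem of [7] from its predecessor.

The idea of building convex data around a prescribed set of parameters appears in [8]. Uniqueness of the gap $y-x$ at fixed parameters is known for two resolvents [9], and is a general feature of strongly nonexpansive mappings [10]. Lemma 2.2(3) is the standard fact behind the convexity of primal–dual solution sets [11] and their product structure in the paramonotone case [12].

## 2. Preliminaries

Throughout, **$C$ and $Q$ are bounded**. As in [7], each of the four real-valued bifunctions satisfies the following conditions.

- (i) $F(x,x)=0$.
- (ii) $F(x,z)+F(z,x)\le0$.
- (iii) $\limsup_{\theta\downarrow0}F(\theta w+(1-\theta)x,z)\le F(x,z)$.
- (iv) $F(x,\cdot)$ is convex and lower semicontinuous.

We call $F$ *potential* if $F(x,z)=\varphi(z)-\varphi(x)$ for a convex lower semicontinuous $\varphi$. This includes $F=0$.

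The mappings $f_i:H_1\to H_1$ are $\beta_i$-inverse strongly monotone (ism), that is,
$$\langle f_ix-f_iz,x-z\rangle\ge\beta_i\|f_ix-f_iz\|^2.$$
The mappings $h_i:H_2\to H_2$ are $\rho_i$-ism. For a constant mapping we allow the modulus $\infty$. An ism mapping is maximal monotone, so its level sets are convex and its graph is sequentially weak–strong closed [13].

Write $r=(r_1,r_2)$ and $\sigma=(1/s_1,1/s_2)$. The parameters are *admissible* if $0<r_i<2\beta_i$ and $0<s_i<2\rho_i$. The admissible $\sigma$ form a convex set. Let $\Psi_1(r)$, $\Psi_2(\sigma)$ and $\Psi(r,\sigma)$ be the solution sets of (1), of (2) and of the split problem. The *solvability set* of the data is
$$\mathcal S=\{(r,\sigma)\text{ admissible}:\Psi(r,\sigma)\ne\emptyset\}.$$
The *diagonal solvability set* consists of the pairs of scalars $(r,s)$ with $((r,r),(1/s,1/s))\in\mathcal S$.

For a bifunction $F$ on $C$, write $a\in A_Fx$ if $x\in C$ and $F(x,z)\ge\langle a,z-x\rangle$ for all $z\in C$. With $e=v-u$, system (2) reads
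$$\sigma_1e-h_1v\in A_{G_1}u,\qquad-\sigma_2e-h_2u\in A_{G_2}v.\tag{3}$$
System (1) has the same form. We put $T_\lambda^F=(I+\lambda A_F)^{-1}$.

**Lemma 2.1.** [5, 7] *For admissible $r$, the mapping $K_C=T^{F_1}_{r_1}(I-r_1f_1)T^{F_2}_{r_2}(I-r_2f_2):H_1\to C$ is nonexpansive. Its fixed points are the first components of the solutions of (1).*

The same holds for the mapping $K_Q$ associated with (2). By Browder's fixed point theorem, $\Psi_1(r)$ and $\Psi_2(\sigma)$ are nonempty for all admissible parameters.

**Lemma 2.2.** *Let $F$ satisfy (i)–(iv).*

1. *$a\in A_Fx$ if and only if $x\in C$ and $F(z,x)\le\langle a,x-z\rangle$ for all $z\in C$.*
2. *$A_F$ is monotone, and its graph is sequentially weak–strong closed.*
3. *Let $a\in A_Fx$, $a'\in A_Fx'$ and $\langle a-a',x-x'\rangle=0$. Then the graph of $A_F$ contains the segment from $(x,a)$ to $(x',a')$. If $F$ is potential, then also $a'\in A_Fx$.*

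*Proof.* Part 1 is Minty's lemma [2]. Necessity follows from (ii). For sufficiency, put $z_\theta=x+\theta(z-x)$. Then
$$0\le\theta F(z_\theta,z)+(1-\theta)F(z_\theta,x)\le\theta F(z_\theta,z)-\theta(1-\theta)\langle a,z-x\rangle.$$
Divide by $\theta$ and use (iii).

Part 2 follows from (ii), part 1 and the weak lower semicontinuity of $F(z,\cdot)$.

For part 3, let $(x_\theta,a_\theta)=(1-\theta)(x,a)+\theta(x',a')$. Then
$$F(z,x_\theta)\le(1-\theta)\langle a,x-z\rangle+\theta\langle a',x'-z\rangle=\langle a_\theta,x_\theta-z\rangle.$$
In the potential case,
$$\varphi(z)-\varphi(x)\ge\langle a',z-x'\rangle+\langle a,x'-x\rangle=\langle a',z-x\rangle.\qquad\square$$

**Lemma 2.3.** *Every nonempty bounded monotone set $\Gamma\subset\mathbb R^2$ lies in the graph of $\partial\phi$ for some convex $\phi:\mathbb R\to\mathbb R$.*

*Proof.* Integrate the nondecreasing function $t\mapsto\sup\{m:(t',m)\in\Gamma,\ t'\le t\}$. Where this set is empty, use the infimum of the second coordinates of $\Gamma$. □

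Next we introduce the geometric notions needed for the answer. For points of the plane, write $\sigma\preceq\sigma'$ if $\sigma_1\le\sigma_1'$ and $\sigma_2\ge\sigma_2'$.

**Definition 2.4.** Two points are *adjacent* if $(\sigma_1-\sigma_1')(\sigma_2-\sigma_2')>0$, that is, if they are incomparable for $\preceq$. The *clusters* of $Z\subset\mathbb R^2$ are the classes of the equivalence relation on $Z$ generated by adjacency. The set $Z$ is a *necklace* if it contains the convex hull of each of its clusters.

A point of $Z$ outside a cluster $L$ is comparable with every point of $L$. It cannot lie between two adjacent points, so it lies on the same side of all of $L$. Hence the clusters are totally ordered, pointwise, by $\preceq$. It follows that the necklaces are exactly the unions of families of convex sets that are ordered in this way.

For $P\subset\mathbb R^2\times\mathbb R^2$, let $P_r=\{\sigma:(r,\sigma)\in P\}$ be its *section* at $r$, and let $Z(P)=\bigcup_rP_r$.

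**Definition 2.5.** A compact set $P\subset(0,\infty)^4$ is *beaded* if, for every cluster $L$ of $Z(P)$ and every $r$,
$$\operatorname{conv}\Big[\big(\,\overline{P\cap(\mathbb R^2\times L)}\,\big)_r\Big]\subset P_r.\tag{4}$$
It is *linked* if any two nonempty sections are joined by a finite chain of sections in which consecutive members intersect.

A compact set with convex sections is beaded. For compact $Z$, the set $\{r\}\times Z$ is beaded exactly when $Z$ is a necklace.

**Lemma 2.6.** *If $P$ is beaded, there is a compact set $\widehat P\subset P\times\mathbb R$, projecting onto $P$, with the following properties.*

- *(a) If $(r,\sigma,t),(r',\sigma',t')\in\widehat P$ and $t<t'$, then $\sigma\preceq\sigma'$.*
- *(b) For all $r$ and $t$, $\operatorname{conv}\{\sigma:(r,\sigma,t)\in\widehat P\}\subset P_r$.*

*Proof.* For each cluster $L$ of $Z(P)$, put
$$\alpha_L=\inf_L\sigma_1-\sup_L\sigma_2,\qquad\omega_L=\sup_L\sigma_1-\inf_L\sigma_2,\qquad t_L=\tfrac12(\alpha_L+\omega_L).$$
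If $L$ precedes $L'$, then $\omega_L\le\alpha_{L'}$. Let $\widehat P$ be the closure of the set of points $(r,\sigma,t_L)$ with $(r,\sigma)\in P$ and $\sigma\in L$. Property (a) holds for these points and passes to the closure.

For (b), let $(r,\sigma,t)$ be the limit of such points $(r^n,\sigma^n,t_{L_n})$. If $t\in(\alpha_L,\omega_L)$ for some cluster $L$, then $L_n=L$ for large $n$. So (b) follows from (4).

Suppose that $t$ lies in none of these open intervals. Then $\omega_{L_n}-\alpha_{L_n}\le2|t-t_{L_n}|\to0$. Since $\sigma_1^n-\sigma_2^n\in[\alpha_{L_n},\omega_{L_n}]$, we obtain $\sigma_1-\sigma_2=t$. Two distinct points of $Z(P)$ on this line would be adjacent, and their cluster would satisfy $\alpha_L<t<\omega_L$. So the set in (b) has at most one point, which belongs to $P_r$. □

## 3. Main Results

We first find the restrictions that every solvability set obeys, and then construct data with a prescribed solvability set. The next two lemmas are stated for (2) and apply equally to (1).

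**Lemma 3.1.** *For admissible parameters, the following statements hold.*

1. *All $(u,v)\in\Psi_2(\sigma)$ have the same gap $e(\sigma)=v-u$.*
2. *If $\lambda>1$, then $\|e(\lambda\sigma)\|\le\|e(\sigma)\|$, with equality only if $e(\lambda\sigma)=e(\sigma)$. The gap is locally Lipschitz along each ray from the origin.*
3. *The gap is continuous. If $\sigma^n\to\sigma$ and $\Psi_2(\sigma^n)\ni(u_n,v_n)\rightharpoonup(u,v)$, then $(u,v)\in\Psi_2(\sigma)$.*

*Proof.* Let $(u,v)\in\Psi_2(\sigma)$ and $(u',v')\in\Psi_2(\sigma')$ have gaps $e$ and $e'$. Put
$$U=u-u',\quad V=v-v',\quad\Delta=e-e'=V-U,$$
$$k_1=h_1v-h_1v',\quad k_2=h_2u-h_2u'.$$
By (3) and monotonicity,
$$\langle\sigma_1e-\sigma_1'e',U\rangle\ge\langle k_1,U\rangle,\qquad-\langle\sigma_2e-\sigma_2'e',V\rangle\ge\langle k_2,V\rangle.\tag{5}$$
Since $U=V-\Delta$, the two right sides are respectively at least
$$\rho_i\|k_i\|^2-\|k_i\|\|\Delta\|\ \ge\ -\frac{\|\Delta\|^2}{4\rho_i},\qquad i=1,2.\tag{6}$$
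Let $\kappa=s_1/(4\rho_1)+s_2/(4\rho_2)$, so that $\kappa<1$.

Suppose that $\sigma'=\lambda\sigma$ with $\lambda\ge1$. Multiplying the inequalities (5) by $s_1$ and $s_2$ and adding gives $\langle e-\lambda e',\Delta\rangle\le\kappa\|\Delta\|^2$. Equivalently,
$$(1+\lambda-2\kappa)\|\Delta\|^2\le(\lambda-1)\big(\|e\|^2-\|e'\|^2\big).\tag{7}$$
The case $\lambda=1$ proves part 1, and the case $\lambda>1$ proves the first assertion of part 2. Moreover, (7) yields $(1-\kappa)\|\Delta\|\le(\lambda-1)\operatorname{diam}Q$, which proves the Lipschitz property.

For part 3, compare a fixed solution at $\sigma$ with a solution $(u_n,v_n)$ at $\sigma'=\sigma^n$. Since $Q$ is bounded, the same combination of (5) and (6) gives
$$\|\Delta\|^2+\sum_{i=1}^2s_i\big(\rho_i\|k_i\|^2-\|k_i\|\|\Delta\|\big)\le o(1).$$
Hence $\Delta\to0$, and then $k_i\to0$. Thus $e(\sigma^n)\to e(\sigma)$, and $h_1v_n$ and $h_2u_n$ converge strongly. The weak–strong closedness of the graphs of $h_i$ and $A_{G_i}$ allows us to pass to the limit in (3). □

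Let $d(r)=y-x$ denote the gap of (1). Then
$$Bd(r)=e(\sigma)\quad\text{for all }(r,\sigma)\in\mathcal S.\tag{8}$$
So, once $r$ is fixed, only solutions of (2) with one particular gap $e$ matter. We call $\langle u,e\rangle$ the *level* of a solution $(u,u+e)$.

**Lemma 3.2.** *Let $(u,u+e)\in\Psi_2(\sigma)$ and $(u',u'+e)\in\Psi_2(\sigma')$ have levels $t$ and $t'$.*

1. *If $\sigma$ and $\sigma'$ are adjacent, then $t=t'$.*
2. *If $t=t'$ or $\sigma=\sigma'$, then every convex combination of the two solutions solves (2) at the same convex combination of $\sigma$ and $\sigma'$.*
3. *If $t=t'$ and $G_1,G_2$ are potential, then $(u,u+e)\in\Psi_2(\sigma')$.*

*Proof.* Here $U=V$, and (5) becomes
$$(\sigma_1-\sigma_1')(t-t')\ge\rho_1\|k_1\|^2,\qquad-(\sigma_2-\sigma_2')(t-t')\ge\rho_2\|k_2\|^2.$$
Part 1 follows at once.

In parts 2 and 3 the left sides vanish, so $k_1=k_2=0$. Thus $h_1$ is constant on $[u+e,u'+e]$ and $h_2$ is constant on $[u,u']$. Both inequalities in (5) are then equalities. It remains to apply Lemma 2.2(3) to each inclusion in (3). □

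In particular, $\Psi_1(r)$ and $\Psi_2(\sigma)$ are convex.

**Theorem 3.3.** *The set $\mathcal S$ is closed relative to the admissible parameters. Let $E$ be a compact set of admissible $r$, let $W$ be a compact convex set of admissible $\sigma$, and put $P=\mathcal S\cap(E\times W)$. Then $P$ is a union of beaded sets whose projections are pairwise disjoint, both in the $r$-plane and in the $\sigma$-plane.*

*In particular, $P$ is beaded if it is linked, and every section $\mathcal S_r$ is a necklace.*

*Proof.* Closedness follows from Lemma 3.1(3), applied to both systems, because $C$ is weakly compact and $B$ is weakly continuous.

For $\bar e\in H_2$, consider the compact piece
$$P'=\{(r,\sigma)\in P:e(\sigma)=\bar e\}.$$
By (8), different pieces have disjoint projections in both planes. Also, each nonempty section $P'_r$ equals $\mathcal S_r\cap W$.

We verify (4) for $P'$ and a cluster $L$ of $Z(P')$. This is trivial if $L$ is a point. Otherwise, Lemma 3.2(1) shows that all solutions of (2), at all $\sigma\in L$, have one level $t$.

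Fix $r$ with $P'_r\neq\emptyset$, and put
$$N=\{\sigma\text{ admissible}:\langle Bx,\bar e\rangle=t\text{ for some }(x,y)\in\Psi(r,\sigma)\}.$$
The set $N$ is convex, by Lemma 3.2(2), the convexity of $\Psi_1(r)$ and the linearity of $B$.

Suppose that $(r^n,\sigma^n)\in P'$, $\sigma^n\in L$ and $(r^n,\sigma^n)\to(r,\sigma)$. Choose $(x_n,y_n)\in\Psi(r^n,\sigma^n)$, so that $\langle Bx_n,\bar e\rangle=t$. The limit of a weakly convergent subsequence belongs to $\Psi(r,\sigma)$ and satisfies the same equation. Hence $\sigma\in N$. The convex hull in (4) therefore lies in $N\cap W\subset P'_r$, and $P'$ is beaded.

A linked set consists of one piece. Finally, take $E=\{r\}$. Any finite subset of a cluster of $\mathcal S_r$, together with adjacency chains joining its points, lies in some $W$. So its convex hull lies in $\mathcal S_r$. □

We now turn to the converse. By the *potential system* of convex functions $\varphi_1,\varphi_2$ on $C$ we mean (1) with $F_i(x,z)=\varphi_i(z)-\varphi_i(x)$ and $f_i=0$. Its solutions are exactly the minimizers on $C\times C$ of
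$$r_1\varphi_1(x)+r_2\varphi_2(y)+\tfrac12\|x-y\|^2.\tag{9}$$
Potential systems can be combined by taking the product of the sets and adding the potentials. The solution set is then the product of the solution sets.

**Lemma 3.4.** *Let $k\ge0$ and let $X\subset(0,\infty)^2\times\mathbb R^k$ be compact. There is a potential system on a box in $\mathbb R^2\times\mathbb R^k\times\mathbb R$, with coordinates $(\eta,w,\nu)$, such that for every $r\in(0,\infty)^2$:*

1. *the two points of any solution have the same coordinates $(w,\nu)$;*
2. *a solution with coordinates $(w,0)$ exists if and only if $w\in\operatorname{conv}X_r$.*

*Proof.* Define
$$\eta_j(r)=\Big(1+r_1+\frac{r_1}{jr_2}\Big)^{-1},\qquad j=1,2.$$
This mapping into $[0,1]^2$ is continuous. It is injective because $1/\eta_1-1/\eta_2$ determines $r_1/r_2$, after which $\eta_1$ determines $r_1$. Put
$$\Gamma=\{(\eta(r),w,0):(r,w)\in X\}\ \cup\ \{(\eta,0,1):\eta\in[0,1]^2\},$$
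and take any box containing $\Gamma$. For $x=(\eta,w,\nu)$, let $q(x)=\frac12\|\eta\|^2$. Let $D$ be the convex hull of the compact set $\{(x,q(x)):x\in\Gamma\}$, and define
$$\varphi_1(x)=q(x)+\operatorname{dist}\big((x,q(x)),D\big),\qquad\varphi_2(x)=\sum_{j=1}^2\frac j2(\eta_j-1)^2.$$

The function $(x,\omega)\mapsto\omega+\operatorname{dist}((x,\omega),D)$ is convex and is nondecreasing in $\omega$. Hence $\varphi_1$ is convex. Clearly $\varphi_1\ge q$. Since $q$ is strictly convex in $\eta$, equality holds exactly at the convex combinations of points of $\Gamma$ having a common coordinate $\eta$.

For $x=(\eta,w,\nu)$ and $y=(\eta',w',\nu')$, expression (9) is at least
$$\frac{r_1}2\|\eta\|^2+r_2\sum_{j=1}^2\frac j2(\eta_j'-1)^2+\frac12\|\eta-\eta'\|^2.$$
The unique minimizer of this quadratic is $\eta=\eta(r)$, $\eta'=(1+r_1)\eta(r)$, and both points lie in $[0,1]^2$. Expression (9) equals this minimum exactly when $\eta,\eta'$ take these values and
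$$(w,\nu)=(w',\nu')\in\operatorname{conv}\big((X_r\times\{0\})\cup\{(0,1)\}\big).$$
The last set is nonempty, so these are precisely the solutions. Both assertions follow. □

**Theorem 3.5.** *Every nonempty compact beaded set $P\subset(0,\infty)^4$ is a solvability set. One can take $H_1=\mathbb R^{19}$, $H_2=\mathbb R^{16}$, $C$ a box, $Q$ compact, $f_i=h_i=0$ and $F_1,F_2$ potential. The operator $B$ does not depend on $P$, and $G_1,G_2$ are given by two cubic polynomials that do not depend on $P$.*

*Proof.* Since $f_i=h_i=0$, all positive parameters will be admissible. Take $\widehat P$ from Lemma 2.6, and write its points as $p=(r(p),\sigma(p),t_p)$. Put $m_1(p)=\sigma_1(p)$ and $m_2(p)=-\sigma_2(p)$.

**Step 1: the second system.** By Lemma 2.6(a) and Lemma 2.3, there are convex functions $\phi_i:\mathbb R\to\mathbb R$ with $m_i(p)\in\partial\phi_i(t_p)$ for all $p\in\widehat P$. Let
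$$\ell_{i,p}(t)=\phi_i(t_p)+m_i(p)(t-t_p).$$
Replacing $\phi_i$ by $\max_p\ell_{i,p}$ does not change its values at the points $t_p$. We may therefore assume that $\phi_i=\max_p\ell_{i,p}$.

Choose $M$ with $|t_p|+1<M$ and $|\phi_i(t_p)|<M$ for all $i,p$. Choose $\varepsilon>0$ such that $2\varepsilon|\zeta-\ell_{i,p}(t)|<1$ for all $i,p$ and all $|t|,|\zeta|\le M$. Define convex quadratic polynomials
$$g_{i,p}(t,\zeta)=\ell_{i,p}(t)+\varepsilon\big(\zeta-\ell_{i,p}(t)\big)^2.$$
The function $\ell\mapsto\ell+\varepsilon(\zeta-\ell)^2$ is strictly increasing where $2\varepsilon|\zeta-\ell|<1$. Hence, for $|t|,|\zeta|\le M$,
$$p\text{ maximizes }g_{i,p}(t,\zeta)\iff\ell_{i,p}(t)=\phi_i(t).\tag{10}$$

Identify the polynomials of degree at most two in two variables with $\mathbb R^6$. Let $\mathcal G_i=\operatorname{conv}\{g_{i,p}:p\in\widehat P\}$, which is compact, and put
$$Q_0=[-M,M]^3\times\mathcal G_1\times\mathcal G_2\subset\mathbb R^{15}.$$
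For $w=(t,\zeta_1,\zeta_2,g_1,g_2)$ and $w'=(t',\zeta_1',\zeta_2',g_1',g_2')$ in $Q_0$, define
$$G_1(w,w')=g_1(t',\zeta_1')-g_1'(t,\zeta_1),$$
$$G_2(w,w')=g_2(t'-1,\zeta_2')-g_2'(t-1,\zeta_2).$$
These bifunctions are continuous, skew-symmetric and convex in $w'$. So they satisfy (i)–(iv). Let $e_0$ be the unit vector of the coordinate $t$, and put
$$w_p=\big(t_p,\phi_1(t_p),\phi_2(t_p),g_{1,p},g_{2,p}\big).$$

**Step 2: its solutions.** Let $w$ be a convex combination of points $w_p$. Then $w$ and $w+e_0$ lie in $Q_0$, and their first three coordinates lie in $(-M,M)$. For the pair $(w,w+e_0)$, the first inclusion of (3) says that, for all $w'\in Q_0$,
$$\big[g_1(t',\zeta_1')-g_1(t,\zeta_1)-\sigma_1(t'-t)\big]+\big[g_1(t,\zeta_1)-g_1'(t,\zeta_1)\big]\ge0.$$
The brackets involve independent variables and vanish at $w'=w$. So this holds exactly when each bracket is always nonnegative. The second inclusion is treated in the same way. Thus $(w,w+e_0)$ solves (2) at $\sigma$ if and only if
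$$\nabla g_1(t,\zeta_1)=(\sigma_1,0),\qquad\nabla g_2(t,\zeta_2)=(-\sigma_2,0),\tag{11}$$
$$g_i(t,\zeta_i)=\max_pg_{i,p}(t,\zeta_i),\qquad i=1,2.\tag{12}$$
By direct differentiation and (10), the pair $(w_p,w_p+e_0)$ solves (2) at $\sigma(p)$.

Conversely, let $w=\sum_j\lambda_jw_{p_j}$ be a convex combination with all $\lambda_j>0$ and all $r(p_j)=r$. Suppose that (11) and (12) hold. We claim that $\sigma\in P_r$.

By (12), every $p_j$ attains the maximum, so (10) gives
$$\ell_{i,p_j}(t)=\phi_i(t)\quad\text{for all }i,j.\tag{13}$$
The $\zeta$-derivatives in (11) now give $\zeta_i=\phi_i(t)$. The $t$-derivatives then give
$$\sigma=\sum_j\lambda_j\sigma(p_j).$$
If all $t_{p_j}$ coincide, the claim follows from Lemma 2.6(b).

Otherwise, the equality $\sum_j\lambda_j\phi_i(t_{p_j})=\zeta_i=\phi_i(t)$ shows that $\phi_i$ is affine on $[\min_jt_{p_j},\max_jt_{p_j}]$. The point $t$ is interior to this interval. By (13), each $\ell_{i,p_j}$ supports $\phi_i$ at $t$, so $m_i(p_j)=\phi_i'(t)$. Hence all $\sigma(p_j)$ coincide, and again $\sigma\in P_r$.

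**Step 3: the first system and the coupling.** Apply Lemma 3.4 to $X=\{(r(p),w_p):p\in\widehat P\}$. Choose $\Lambda$ with $\Lambda r_i(p)\ge1$ for all $i,p$. Take the product with the potential system of $\Lambda\xi$ and $-\Lambda\xi$ on $[0,1]$. This scalar system reads
$$\xi_x=\max\{0,\xi_y-\Lambda r_1\},\qquad\xi_y=\min\{1,\xi_x+\Lambda r_2\}.$$
Its only solution is $(0,1)$ whenever $P_r\ne\emptyset$. Finally, set
$$Q=Q_0\times\{0\},\qquad B(\eta,w,\nu,\xi)=(w+\xi e_0,\nu).$$

Suppose that $(x,y)\in\Psi(r,\sigma)$. Since $Bx\in Q$, we have $\nu=0$, and so $w\in\operatorname{conv}X_r$. In particular $P_r\neq\emptyset$. Hence $Bx=(w,0)$ and $By=(w+e_0,0)$, and Step 2 gives $\sigma\in P_r$.

Conversely, let $(r,\sigma)\in P$ and lift it to $p\in\widehat P$. By Lemma 3.4, system (1) has a solution with $Bx=(w_p,0)$ and $By=(w_p+e_0,0)$. By Step 2 it belongs to $\Psi(r,\sigma)$. Therefore $\mathcal S=P$. □

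**Corollary 3.6.** *Let the sets $P,Z,E$ below be nonempty and compact.*

1. *A linked set $P\subset(0,\infty)^4$ is a solvability set if and only if it is beaded.*
2. *A set $Z\subset(0,\infty)^2$ is a section of a solvability set if and only if it is a necklace.*
3. *Every $P\subset(0,\infty)^4$ with convex sections is a solvability set. In particular, so is $E\times\{\sigma\}$ for all $E\subset(0,\infty)^2$ and $\sigma\in(0,\infty)^2$.*
4. *A set $P\subset(0,\infty)^2$ is a diagonal solvability set if and only if each set $\{s:(r,s)\in P\}$ is an interval, possibly a point or empty.*

*Proof.* Parts 1–3 follow from Theorems 3.3 and 3.5. For necessity in part 1, use the projection of $P$ on the $r$-plane and $W=\operatorname{conv}Z(P)$.

Distinct points of the diagonal $\sigma_1=\sigma_2$ are adjacent, so a necklace meets the diagonal in a convex set. This proves necessity in part 4. For sufficiency, apply part 3 to $\{((r,r),(1/s,1/s)):(r,s)\in P\}$. □

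When the second system comes from convex potentials, far fewer sets occur. In the next theorem $r$ and $s$ are scalars.

**Theorem 3.7.** *For a nonempty compact set $P\subset(0,\infty)^2$, the following statements are equivalent.*

1. *$P$ is the diagonal solvability set of data in which $G_1,G_2$ are potential.*
2. *There are a compact set $E\subset(0,\infty)$ and Lipschitz functions $a,b:(0,\infty)\to\mathbb R$, with $b$ nondecreasing, such that*
$$P=\{(r,s):r\in E,\ a(r)=b(s)\}.$$

*Proof.* Assume statement 1, and let $E$ be the projection of $P$ on the $r$-axis. For admissible values, put
$$a(r)=\|Bd(r,r)\|,\qquad b(s)=\|e(1/s,1/s)\|.$$
By Lemma 3.1(2), both functions are locally Lipschitz and $b$ is nondecreasing. By (8), $a(r)=b(s)$ on $P$.

Now let $(x,y)$ solve the split problem at $(r,s)\in P$, and let $s'\ne s$ be admissible with $b(s')=a(r)$. By Lemma 3.1(2), the gaps at $s$ and $s'$ agree. System (2) has a solution at $s'$, and by Lemma 3.2(1) it has the same level as $(Bx,By)$. Lemma 3.2(3) then gives $(r,s')\in P$.

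This proves the formula within the admissible range. Restrict $a$ and $b$ to compact admissible intervals whose interiors contain the respective projections of $P$, and extend them by their endpoint values. This adds no points, since the endpoints of the second interval lie in no section of $P$. So statement 2 holds.

Assume statement 2. We may take $E$ to be the projection of $P$. Choose $J=[\lambda_-,\lambda_+]\subset(0,\infty)$ whose interior contains both projections of $P$.

We first build a scalar system with a prescribed gap. Let $c:J\to(0,\infty)$ be nondecreasing, with $c(\lambda)/\lambda$ nonincreasing. By Lemma 2.3 there is a convex $\varphi_2$ with
$$-c(\lambda)/\lambda\in\partial\varphi_2(c(\lambda))\quad\text{for all }\lambda\in J.$$
Let $\varphi_1(x)=\Lambda x$, where $\Lambda>c(\lambda_-)/\lambda_-$, and consider the potential system on $[0,c(\lambda_+)]$. When both parameters equal $\lambda\in J$, the pair $(0,c(\lambda))$ is a solution by (3). It is the only one, because the gap is unique and the first component must minimize $(\Lambda-c(\lambda)/\lambda)x$.

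Write $a=a_1-a_2$ on $J$, with $a_1,a_2$ Lipschitz and nondecreasing. For small $\varepsilon>0$, the construction applies to each of
$$c_1=2+\varepsilon a_1,\qquad c_2=1+\varepsilon a_2,\qquad c_3=1+\varepsilon b.$$
Let (1) be the product of three systems: the scalar systems of $c_1$ and $c_2$, with coordinates $\xi_1,\xi_2$, and the system of Lemma 3.4 for $k=0$ and $X=\{(r,r):r\in E\}$. Let (2) be the scalar system of $c_3$, placed on $Q=[0,c_3(\lambda_+)]\times\{0\}$. Put $Bx=(\xi_1-\xi_2,\nu)$.

A solution of (1) with $\nu=0$ exists exactly when $r\in E$. In that case
$$Bx=(0,0),\qquad By=(1+\varepsilon a(r),0).$$
For $s\in J$, this pair solves (2) exactly when $a(r)=b(s)$.

For $r\in E$, the set of good $s$ is an interval by Theorem 3.3. It meets $J$ and contains neither endpoint of $J$. So there are no further solutions, and the diagonal solvability set is $P$. □

## 4. Examples

The first example shows that solvability cannot be read off from the existence of a fixed point of the operator iterated in [7]. The others illustrate the results and their limits.

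**Example 4.1.** Let $H_1=H_2=\mathbb R$, $C=Q=[0,1]$, $B=I$ and $F_i=G_i=0$. Let $f_1=h_1\equiv1$ and $f_2=h_2\equiv-1$. Take $0<r_2<r_1<1$ and $0<s_2<s_1<1$. System (1) becomes
$$x=\max\{0,y-r_1\},\qquad y=\min\{1,x+r_2\}.$$
Hence $\Psi_1=\{(0,r_2)\}$, and likewise $\Psi_2=\{(0,s_2)\}$. The split problem is solvable exactly when $r_2=s_2$.

However, $0$ is a fixed point of $K=K_C(I-\gamma B^*(I-K_Q)B)$ for all these parameters. So the assumption $\Psi\ne\emptyset$, which is used in the proof of [7, Lemma 3.1], does not follow from $\operatorname{Fix}K\neq\emptyset$. It has to be included in that lemma and in the convergence theorems based on it.

**Example 4.2.** Let $D$ be the closed disc of radius $1$ centred at $(2,2)$. The set $D\cup\{(1,3),(3,1)\}$ is a necklace. So is every compact subset of the segment from $(1,3)$ to $(3,1)$. Each of these occurs as a section $\mathcal S_r$.

The set $D\cup\{(1,1)\}$ never occurs. Indeed, $(1,1)$ is adjacent to $(2,2)$, and the set does not contain the segment between them.

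**Example 4.3.** By Corollary 3.6(4), the disc $D$ is a diagonal solvability set. So is the graph of any positive continuous function on $[1,2]$.

With potential $G_1,G_2$ the disc is impossible, because the sections in Theorem 3.7 are pairwise equal or disjoint. The graph of a translate $\psi$ of the Cantor function is also impossible. In that case $a=b\circ\psi$ would be Lipschitz and locally constant outside a null set, hence constant. All nonempty sections would then coincide.

**Example 4.4.** For unlinked sets, the necessary condition of Theorem 3.3 is not sufficient. Let $p=(1,2)$, $q=(2,1)$ and $r\ne r'$, and put
$$P=\big(\{r\}\times\{p,q\}\big)\ \cup\ \big(\{r'\}\times[3p,\,q/3]\big).$$
The two pieces are beaded and have disjoint projections.

Suppose that $P=\mathcal S$, and let $e,e'$ be the gaps of the two pieces. Lemma 3.1(2) gives $\|e'\|\le\|e\|$ on the ray through $p$, and $\|e\|\le\|e'\|$ on the ray through $q$. Its equality case yields $e=e'$. Since $3p$ is adjacent to both $p$ and $q$, Lemma 3.2 forces $[p,q]\subset\mathcal S_r$. This is a contradiction.

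## 5. Conclusion

For bounded constraint sets, the two pairs of parameters of the split general system behave differently. The good values of $(r_1,r_2)$ can form an arbitrary compact set. The good values of $(1/s_1,1/s_2)$ must form a necklace, and for compact sets there is no other restriction. We have characterized the compact linked solvability sets, and all compact diagonal solvability sets, for monotone bifunctions. We have also characterized the compact diagonal ones for potential $G_1,G_2$. In that case the good values of $s$, if there are any, are the roots of one monotone scalar equation.

For unlinked compact sets in all four parameters, Theorem 3.3 gives a necessary condition and Theorem 3.5 a sufficient one. An exact description in that case is not obtained here.
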